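# Counting Mazurkiewicz Traces of Straight-Line Programs: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of counting the Mazurkiewicz traces of a *straight-line* concurrent program, in which each thread is a fixed sequence of operations and the number of threads is part of the input. The number of interleavings of such a program is a multinomial coefficient, so any difficulty in counting its traces comes from partial-order reduction itself.

We classify this problem for every fixed finite set of operations with a symmetric conflict relation. If all operations that have a conflict are in conflict with one another and with themselves, the number of traces is again a multinomial coefficient. In every other case the problem is #P-complete and, unless RP = NP, cannot be approximated in polynomial time within a factor $2^{n^{1-\varepsilon}}$ on programs with $n$ events. Under the randomized Exponential Time Hypothesis, such an approximation for $k$ threads cannot be computed in time $f(k)\,n^{o(k)}$, although the exact count can be computed in time $n^{O(k)}$. In the same cases, traces cannot be sampled almost uniformly in polynomial time unless RP = NP. The hard cases include a single read/write location, and two locks.

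## 1 Introduction

Why is it hard to predict how many executions a model checker will explore? An optimal partial-order reduction algorithm such as TruSt [15] visits one complete execution for each Mazurkiewicz trace of a program $P$. Balasubramanian et al. [3] studied the number $C(P)$ of these traces. They proved that it is #P-hard to compute and NP-hard to approximate within $2^{n^{1-\varepsilon}}$, and they designed unbiased estimators for it.

In their reductions, threads read a truth assignment from memory, evaluate a Boolean formula on it, and branch on the result. For programs that can do this, almost any question about executions is hard, with or without partial-order reduction. To see what trace equivalence contributes, we remove the computation.

> **Straight-line counting problem:** Given threads that each perform a fixed sequence of operations, with no branching and no blocking, how many Mazurkiewicz traces do they have?

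There are reasons to expect this problem to be easy. All executions contain the same events. Interleavings are counted by a multinomial coefficient and are easy to sample uniformly. For a fixed number of threads, traces can be counted by dynamic programming. One might therefore hope that fixing the shared memory instead, say to a single location, allows at least a good approximation.

We show that, unless RP = NP, it does not. Consider threads that only read and write *one* location and ignore the values they read. Their trace count is hard to approximate within the same factor $2^{n^{1-\varepsilon}}$ that [3] obtains for general programs. More generally, every conflict relation gives either a multinomial coefficient or a problem with this degree of hardness.

The obstacle to proving this is that nothing can be forbidden. Every interleaving is a legal execution, and a thread cannot address any particular other thread. Our reduction therefore works through the *number* of traces alone. A long thread acts as a clock, and in almost all traces the other threads keep in step with it. Each of them can do so with any of several shifts. Two threads have more traces when certain marked parts of their code run simultaneously, so the total count is dominated by the shifts that solve a constraint problem.

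**Contributions.** For every fixed conflict relation outside the multinomial case, we prove the following.

- Counting the traces of straight-line programs is #P-complete (Theorem 2.3).
- Approximation within $2^{n^{1-\varepsilon}}$ is impossible in polynomial time unless RP = NP. Under the randomized Exponential Time Hypothesis, it is also impossible in time $f(k)\,n^{o(k)}$ for $k$ threads (Theorem 2.4).
- Unless RP = NP, traces cannot be sampled in polynomial time from any distribution remotely close to uniform (Theorem 2.5). Under the same assumption, every nonnegative polynomial-time unbiased estimator almost always underestimates by a factor $2^{n^{1-\varepsilon}}$ on some straight-line programs (Corollary 4.2).

## 2 The Straight-Line Counting Problem

### 2.1 Programming Model and Traces

A *conflict alphabet* is a finite set $\Sigma$ of operations with a symmetric relation $\sim$. An operation may or may not conflict with itself. A *program* $P=u_1\parallel\dots\parallel u_k$ is a list of words over $\Sigma$, called *threads*, each written out in full. An *event* is a position in a thread, and $n$ denotes the number of events. Threads of input programs are nonempty.

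An *interleaving* is a total order on the events that respects the order of each thread. Two events *conflict* if they lie in different threads and their operations are related by $\sim$. Two interleavings are equivalent if they order every conflicting pair in the same way. The equivalence classes are the *traces* of $P$, and $C(P)$ is their number.

For reads and writes, ordering the conflicting pairs amounts to giving the reads-from relation and the modification order. Thus $C(P)$ is the number of maximal execution graphs, as in [3].

Three alphabets are central.

| Alphabet | Operations | Conflicts | Interpretation |
|---|---|---|---|
| Reg | $\mathsf R,\mathsf W$ | $\mathsf R\sim\mathsf W$, $\mathsf W\sim\mathsf W$ | reads and writes of one location |
| Ctr | $\mathsf R,\mathsf I$ | $\mathsf R\sim\mathsf I$ | reads and commuting increments of one counter |
| Two | $\mathsf A,\mathsf B$ | $\mathsf A\sim\mathsf A$, $\mathsf B\sim\mathsf B$ | writes to two locations, or empty critical sections on two locks |

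**Example.** Over Two, both $\mathsf{AB}\parallel\mathsf{AB}$ and $\mathsf{AB}\parallel\mathsf{BA}$ have six interleavings. The first has four traces, since the $\mathsf A$-events and the $\mathsf B$-events can be ordered independently. The second has three, since one combination of orders is cyclic. The threads that are in step have more traces. ∎

### 2.2 Counting with Few Threads

The following upper bound is an instance of the Möbius inversion of Cartier and Foata [7].

**Proposition 2.1.** *For a program with $k$ threads, $C(P)$ can be computed in time $n^{O(k)}$.*

*Proof.* Call an event *final* in a trace if it is last in its thread and follows all events it conflicts with. Every nonempty trace has a final event, and no two final events conflict.

Let $I$ be a set of nonempty threads whose last events are pairwise nonconflicting, and let $P-I$ be $P$ without those events. The traces in which all these events are final correspond bijectively to the traces of $P-I$. By inclusion–exclusion,
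$$C(P)=\sum_{I\neq\emptyset}(-1)^{|I|+1}C(P-I).$$
Evaluate this recurrence on the at most $(n+1)^k$ tuples of prefixes, starting from the value $1$ for the empty program. ∎

### 2.3 Counting Traces: The Dichotomy

An operation is *inert* if it conflicts with no operation, including itself. An alphabet is *trivial* if $a\sim b$ for all non-inert $a$ and $b$, equal or distinct. Over a trivial alphabet, a trace is just an interleaving of the non-inert events, so $C(P)$ is a multinomial coefficient.

**Proposition 2.2.** *Every nontrivial alphabet contains two operations on which it restricts to a copy of Reg, Ctr, or Two.*

*Proof.* Suppose some non-inert $a$ has $a\not\sim a$, and choose $b\sim a$. We obtain Reg if $b\sim b$, and Ctr otherwise. If there is no such $a$, nontriviality gives distinct self-conflicting operations $a\not\sim b$, which form Two. ∎

We can now state our results. By Proposition 2.2, their lower bounds need only be proved for these three alphabets. The first concerns exact counting (proof in Appendix B).

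**Theorem 2.3.** *Fix a conflict alphabet. If it is trivial, $C(P)$ is computable in polynomial time. Otherwise, computing $C(P)$ is #P-complete under polynomial-time Turing reductions.*

A randomized algorithm is an *$F(n)$-approximate counter* if, on every program, its output lies between $C(P)/F(n)$ and $F(n)C(P)$ with probability at least $3/4$. The *randomized Exponential Time Hypothesis* (rETH) states that for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. The next two theorems are proved in Section 4.

**Theorem 2.4.** *Fix a nontrivial alphabet and $0<\varepsilon<1$.*

1. *Unless RP = NP, no $2^{n^{1-\varepsilon}}$-approximate counter runs in polynomial time.*
2. *Under rETH, no $2^{n^{1-\varepsilon}}$-approximate counter runs in time $f(k)\,n^{o(k)}$, where $k$ is the number of threads and $f$ is computable.*

**Theorem 2.5.** *Fix a nontrivial alphabet and $c>0$. Unless RP = NP, no randomized polynomial-time algorithm outputs, for every program, an interleaving whose trace is within total variation distance $1-n^{-c}$ of the uniform distribution on traces.*

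**Some Remarks.** On programs with one location, sequential consistency coincides with sequential consistency per location [1]. The results for Reg therefore also hold for execution graphs under TSO, PSO, and every other memory model between these two conditions.

Over Two, an interleaving is determined by its trace and its sequence of operations. The number of interleavings is therefore a $2^n$-approximation of $C(P)$, and the exponent $1-\varepsilon$ in Theorem 2.4 cannot in general be replaced by $1$.

## 3 Encoding Choices without Branches

### 3.1 The Shift Problem

An instance of the *shift problem* consists of integers $k\ge2$ and $q\ge1$ in unary, and a set $E$ of *tests* $(i,j,d)$ with $1\le i<j\le k$ and $|d|\le q$. The *score* of $s\in\{0,\dots,q\}^k$ is the number of tests with $s_i-s_j=d$. We write $\mathrm{opt}$ for the maximum score.

**Proposition 3.1.** *From a graph on $\nu$ vertices and an integer $2\le\ell\le\nu$, one can construct in polynomial time an instance with $k=\ell+1$ such that $\mathrm{opt}\ge\binom k2$ if and only if the graph has an $\ell$-clique.*

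*Proof.* Number the vertices $1,\dots,\nu$, and put $\gamma(u)=2\nu u^2+u$ and $q=\gamma(\nu)$. A nonzero difference $\gamma(u)-\gamma(v)$ determines $(u,v)$: its residue modulo $2\nu$ gives $u-v$, and the difference then gives $u+v$.

Include the test $(i,k,\gamma(u))$ for every $i\le\ell$ and every vertex $u$. Include $(i,j,\gamma(u)-\gamma(v))$ for all $i<j\le\ell$ and all ordered pairs $(u,v)$ of adjacent vertices. Each pair of indices passes at most one test. Every pair passes one exactly when $s_i-s_k=\gamma(u_i)$ for pairwise adjacent vertices $u_1,\dots,u_\ell$. Any clique can be realized in this way with $s_k=0$. ∎

### 3.2 The Clock and the Workers

We treat Reg and Two together, and return to Ctr in Section 4.1. Our program has a *clock* thread with operations $X,Y$ and $k$ *workers* with operations $x,y$, where:

| | $X$ | $Y$ | $x$ | $y$ |
|---|---|---|---|---|
| Reg | $\mathsf W$ | $\mathsf R$ | $\mathsf R$ | $\mathsf W$ |
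| Two | $\mathsf A$ | $\mathsf B$ | $\mathsf A$ | $\mathsf B$ |

In both cases, $x\sim X$, $y\sim Y$, $y\sim y$, and $x\not\sim Y$.

Given an instance of the shift problem, put
$$T=(3q+1)(2kq+|E|+1)+q,\qquad \Lambda=100kT^2,\qquad \mu=1000k^2\Lambda .$$
Let $K$ be a positive multiple of $\mu$, to be chosen later, and put
$$M_X=\mu K,\qquad M_Y=\Lambda\mu K,\qquad H=4K+\delta .$$
Here $\delta=0$ over Two and $\delta=2(k-1)K/\mu$ over Reg, so $4K\le H\le5K$.

The clock is $(X^{M_X}Y^{M_Y})^T$. A *run* is a maximal block of equal operations in a thread. We call the runs of the clock *phases*, its events *ticks*, and each factor $X^{M_X}Y^{M_Y}$ a *period*. The *own* phases of a worker's $x$-run are the $X$-phases, and those of a $y$-run are the $Y$-phases.

Each worker starts as $(x^Ky^K)^{T-q}$, which consists of $T-q$ *rounds*. We then lengthen some of its runs. Call the first $2kq+|E|$ positive multiples of $3q+1$ *sites*.

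- Distribute the first $kq$ sites among the workers, $q$ to each, and do the same with the last $kq$ sites. If a worker receives site $b$, its $x$-run in round $b$ becomes $x^H$. This run is a *hinge*.
- Give each test one of the remaining sites. If $(i,j,d)$ receives site $b$, the $y$-runs of worker $i$ in round $b$ and of worker $j$ in round $b+d$ become $y^{2K}$. These runs are *markers*.

Every worker has $q$ hinges before all of its markers and $q$ hinges after them. Let $P$ be the resulting program. It has $n\le\kappa K$ events, where $\kappa=3T\Lambda\mu$.

### 3.3 Timetables and Alignments

A *slice* names one run of each thread, its *active* run, and a nonnegative number of events to take from it. A *timetable* is a sequence of $2(k+1)T$ slices such that the active run of each thread never moves backward, and the numbers taken from each run add up to its length. We pad shorter sequences with empty slices. A run is *active at a tick* if it is active in the slice containing that tick.

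An interleaving *follows* a timetable if it executes the slices one after another. Every interleaving follows its *canonical* timetable: cut after the last event of each run, and make the first unfinished run of each thread active, or its last run if all are finished. This uses fewer than $2(k+1)T$ slices. The number of timetables is at most
$$(n+1)^{4(k+1)^2T}\le(n+1)^{9k^2T}.\tag{1}$$

Each slice is itself a program. The *value* $\operatorname{val}(\tau)$ of a timetable $\tau$ is the product of the trace counts of its slices. Two interleavings following $\tau$ are equivalent exactly when they are equivalent on each slice. Hence $\operatorname{val}(\tau)$ is the number of traces with an interleaving that follows $\tau$.

A worker has $q$ fewer rounds than the clock has periods. An *alignment* $\sigma$ makes up the difference by choosing, for each worker, $q$ of its $2q$ hinges to be *stretched*. It defines a timetable $\tau_\sigma$ with one slice per phase. The runs of a worker occupy successive phases, one phase each, except that a stretched hinge occupies three phases $X,Y,X$ and executes $2K,\delta,2K$ events in them. We write $V(\sigma)=\operatorname{val}(\tau_\sigma)$.

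The *shift* $s_i$ of worker $i$ is the number of stretched hinges among its first $q$ hinges. Every vector in $\{0,\dots,q\}^k$ occurs as a vector of shifts. The score of $\sigma$ is the score of this vector.

**Example.** The table shows the two alignments of a schematic worker with $q=1$, hinges $h,h'$, and marker $y^*$. The choice of hinge moves the marker by one period.

| Phase | $X$ | $Y$ | $X$ | $Y$ | $X$ | $Y$ | $X$ | $Y$ | $X$ | $Y$ |
|---|---|---|---|---|---|---|---|---|---|---|
| shift 0 | $h$ | $y$ | $x$ | $y^*$ | $x$ | $y$ | $h'$ | $h'$ | $h'$ | $y$ |
| shift 1 | $h$ | $h$ | $h$ | $y$ | $x$ | $y^*$ | $x$ | $y$ | $h'$ | $y$ |

**Proposition 3.2.** *There are positive rationals $V_0$ and $\lambda$, computable in time polynomial in $n$, such that every alignment satisfies $V(\sigma)=V_0\lambda^{\operatorname{score}(\sigma)}$. Moreover, $2^{K/(2\Lambda\mu)}\le\lambda\le e^{K/4}$.*

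*Proof.* Round $t$ of a worker is executed within periods $t,\dots,t+q$. The lengthened runs of site $b$ therefore lie within periods $b-q,\dots,b+2q$, and these ranges are disjoint for different sites. Consequently, the slices of $X$-phases, and the middle slices of stretched hinges, together contribute the same factor to every $V(\sigma)$.

In each remaining slice, all workers execute $y$-runs, of which $a\in\{0,1,2\}$ are markers. With $D=M_Y+kK$, such a slice has
$$C_a=\frac{(D+aK)!}{M_Y!\,(K!)^{k-a}\,((2K)!)^a}$$
traces. The markers of a test $(i,j,d)$ at site $b$ lie in periods $b+s_i$ and $b+d+s_j$. They share a slice exactly when the test passes, which replaces a factor $C_1^2$ by $C_2C_0$. So the formula holds with
$$\lambda=\frac{C_2C_0}{C_1^2}=\prod_{t=1}^K\Bigl(1+\frac K{D+t}\Bigr).$$
Each factor lies between $1+1/(2\Lambda\mu)$ and $1+1/(\Lambda\mu)$. The bounds on $\lambda$ follow from $2^u\le1+u\le e^u$ for $u\in[0,1]$. Finally, $V_0$ can be computed from any one alignment. ∎

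### 3.4 Alignments Dominate the Count

A timetable is *locked* to $\sigma$ if the following holds for every worker run $r$ and each of its own phases. If $r$ occupies that phase in $\tau_\sigma$, it is active at more than half of the ticks of the phase. Otherwise, it is active at none of them.

The next proposition is the main estimate (proof in Appendix A).

**Proposition 3.3.** *Let $\tau$ be a timetable.*

1. *If $\tau$ is locked to $\sigma$, then $\operatorname{val}(\tau)\le(n+1)^{2kT}\,V(\sigma)$.*
2. *If $\tau$ is locked to no alignment, then $\operatorname{val}(\tau)\le(n+1)^{2kT}e^{-K/4}\,V(\sigma)$ for every alignment $\sigma$.*

Intuitively, a run of length $a$ spread over $S\gg a$ conflicting ticks can be placed in about $(eS/a)^a$ ways. A run that misses its own phases loses a large factor. A run that covers two of them gains about $2^a$, so the spare periods are best given to the longest runs, which are the hinges. These effects are much stronger than the interaction between workers, but they treat all alignments equally. The weaker interaction then selects the alignments of highest score.

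Put $\Delta=(n+1)^{10k^2T}$. Summing over timetables and using (1), we obtain
$$V_0\lambda^{\mathrm{opt}}\le C(P)\le\Delta\,V_0\lambda^{\mathrm{opt}}.\tag{2}$$
As $K$ grows, $\log\lambda$ grows linearly, while $\log\Delta$ grows only logarithmically.

## 4 Hardness of Approximation and Sampling

### 4.1 From Registers to Counters

Increments commute, but a thread that reads often enough observes their order. For a program $Q$ over Reg, let $Q_L$ be the program over Ctr obtained by replacing each $\mathsf W$ by $\mathsf I$ and adding a thread $\mathsf R^L$.

**Proposition 4.1.** *If $Q$ has $w\ge1$ writes and $L\ge w$, then*
$$\binom{L+1}{w}C(Q)\le C(Q_L)\le\binom{L+w}{w}C(Q).$$
*Moreover, the interleavings of $Q_L$ that restrict to a given trace of $Q$ lie in at most $\binom{L+w}w$ traces.*

*Proof.* The trace of an interleaving of $Q_L$ is determined by the trace of its restriction to $Q$ and the positions of the added reads among the increments. There are $\binom{L+w}w$ choices of positions.

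In $\binom{L+1}w$ of these choices, every two consecutive increments are separated by an added read. The resulting trace then determines the order of the increments, and hence both the trace of $Q$ and the positions. ∎

The ratio of the two binomial coefficients is at most $\exp(w^2/(L-w))$ for $L>w$. Apply the proposition to our program $P$ over Reg with $L=(1+8\kappa\Lambda\mu)n$. The ratio is then at most $e^{K/(8\Lambda\mu)}\le\sqrt\lambda$.

Together with (2), this gives, for each of the three alphabets, a program $P^*$ (either $P$ or $P_L$) and a polynomial-time computable $V^*>0$ with
$$V^*\lambda^{\mathrm{opt}}\le C(P^*)\le\Delta\,V^*\lambda^{\mathrm{opt}+1/2}.\tag{3}$$
The program $P^*$ has at most $k+2$ threads and $n_*\le\mu^{O(1)}K$ events.

### 4.2 Approximate Counting

*Proof of Theorem 2.4.* We may assume that $\varepsilon$ is rational. Put $F=2^{\lceil n_*^{1-\varepsilon}\rceil}$. We have
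$$\log_2\sqrt\lambda\ge \frac{K}{4\Lambda\mu},\qquad \log_2(\Delta F^2)\le\mu^{O(1)}\bigl(K^{1-\varepsilon}+\log K\bigr).$$
Thus $K=\mu^b$, for an integer $b$ depending only on $\varepsilon$, ensures
$$\sqrt\lambda>\Delta F^2.\tag{4}$$

Let $t$ be a target score, and consider an estimate within a factor $F$ of $C(P^*)$. If $\mathrm{opt}\ge t$, the estimate is at least $V^*\lambda^t/F$ by (3). If $\mathrm{opt}\le t-1$, it is at most $F\Delta V^*\lambda^{t-1/2}$, which is smaller by (4).

By Proposition 3.1, one call to an approximate counter therefore decides whether a graph on $\nu$ vertices has an $\ell$-clique. The queried program has at most $\ell+3$ threads and $\nu^{O(1)}$ events, where the exponent depends only on $\varepsilon$.

A polynomial-time counter gives NP ⊆ BPP, and hence RP = NP. A counter running in time $f(k)n^{o(k)}$ decides $\ell$-clique in time $f'(\ell)\nu^{o(\ell)}$. Chen et al. [8] show that such an algorithm yields a subexponential algorithm for 3-SAT. Their reduction applies equally to bounded-error algorithms, contradicting rETH. ∎

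### 4.3 Unbiased Estimation and Sampling

The next corollary applies to Algorithms P and T of [3], and to their Algorithm S with any polynomial budget. It holds already for programs with one location.

**Corollary 4.2.** *Assume RP ≠ NP. Fix a nontrivial alphabet, $0<\varepsilon<1$, $c>0$, and a polynomial-time unbiased estimator of $C(P)$ with nonnegative outputs. On infinitely many straight-line programs, its output is below $C(P)/2^{n^{1-\varepsilon}}$ with probability greater than $1-n^{-c}$.*

*Proof.* Suppose not, and take the maximum of $\lceil3n^c\rceil$ independent outputs. For all large programs, it is at least $C(P)/2^{n^{1-\varepsilon}}$ with probability at least $1-e^{-3}$. By Markov's inequality and a union bound, it exceeds $2^{n^{1-\varepsilon}}C(P)$ with probability $o(1)$. This contradicts Theorem 2.4. ∎

*Proof of Theorem 2.5.* Choose $K$ as in (4), with $\varepsilon=1/2$. Call an interleaving of $P^*$ *revealing* if the canonical timetable of its restriction to $P$ is locked to an alignment of score $\mathrm{opt}$. This alignment can be read off in polynomial time.

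By (1) and Propositions 3.2 and 3.3, at most $\Delta V_0\lambda^{\mathrm{opt}-1}$ traces of $P$ contain an interleaving that is not revealing. Using Proposition 4.1 in the case of Ctr, the corresponding fraction of the traces of $P^*$ is at most $\Delta/\sqrt\lambda<2^{-\sqrt{n_*}}$.

A sampler as in the theorem therefore returns a revealing interleaving with probability at least $n_*^{-c}-2^{-\sqrt{n_*}}$. Polynomially many samples find an optimal shift vector with probability at least $1/2$. Scores can be checked directly, so Proposition 3.1 places the clique problem in RP. ∎

## 5 Related Work

The closest work is that of Balasubramanian et al. [3], whose counting problem we restrict. Their lower bounds use control flow that depends on the values read. With such control flow, two threads suffice for #P-hardness; Proposition 2.1 shows that without it, the number of threads must grow. Zhang et al. [19] study reads-from classes and their ratio to $C(P)$ for general programs, and also point out an obstacle to uniform sampling there. Partial-order-aware sampling has been proposed as a testing technique [18]. Theorem 2.5 limits how uniform any efficient technique of this kind can be, even when all events are known in advance.

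De Colnet, Meel, and Mathur [10] count the traces that meet a regular language over a fixed alphabet. They prove #P-hardness using languages that need not be closed under trace equivalence, and give an approximation scheme that is polynomial in the size of the automaton. Our sets of interleavings are closed under equivalence, but their product automata are exponential in the number of threads. Under rETH, Theorem 2.4 shows that this cost cannot be avoided.

Counting *interleavings* is hard once threads can synchronize through barriers [5], because counting linear extensions is hard [6]. Testing sequential consistency [12] and testing membership in a shuffle product [4] are hard problems about fixed sequences, but there the input prescribes values or a target word that an interleaving must match. Our programs have no such constraints. The optimization in Section 3 is closer in spirit to multiple sequence alignment [17], except that the objective must arise from the trace count itself. The form of our classification follows the graph homomorphism dichotomy of Dyer and Greenhill [11].

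Several tools come from earlier work. Amplifying optimal solutions until they dominate a count is a standard route to inapproximability [13, 14], and our multinomial estimates come from the method of types [9]. Interpolation in counting reductions goes back to Valiant. Arenas, Schild, and Subercaseaux [2] systematically apply interpolation to infinite or negative gadget sizes in order to count orderings. Appendices B.1 and B.2 use the same device.

## 6 Conclusions and Future Work

Counting traces is hard even for threads that compute nothing and share one location. Over a fixed conflict alphabet, the trace count of a straight-line program is either a multinomial coefficient, or both #P-complete and NP-hard to approximate within $2^{n^{1-\varepsilon}}$.

These are worst-case results, and our programs are large and have long runs. They do not explain the good behavior of the estimators on the benchmarks of [3]. It would be interesting to know whether identical threads make approximation tractable. We also leave open whether, over a fixed nontrivial alphabet, a factor $2^{\varepsilon n}$ can be achieved in polynomial time for every $\varepsilon>0$.

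## A Proof of Proposition 3.3

We bound the value of a timetable using weights on the runs, and show that the bound is nearly exact for alignments. We then treat locked and unlocked timetables in turn. Logarithms are natural.

### A.1 A Bound for One Slice

Let $m=m_0+\dots+m_\ell$, and let $\theta_i\ge0$ have sum at most $1$. The multinomial theorem gives
$$\binom{m}{m_0,\dots,m_\ell}\prod_i\theta_i^{m_i}\le1.\tag{5}$$
We call an application of (5) *matched* if $\theta_i=m_i/m$ for all $i$. The left side is then the largest term in the expansion of $(\sum_i\theta_i)^m=1$ [9, §11.1]. There are at most $(m+1)^\ell$ terms, so it is at least $(m+1)^{-\ell}$.

Consider a slice $Q=c^m\parallel c_1^{n_1}\parallel\dots\parallel c_k^{n_k}$, with the clock first. Take weights $z_i>0$ with $\zeta=\sum_iz_i\le1/2$, and put $\zeta_c=\sum_{c_i\sim c}z_i$. Over Reg, also put
$$\pi=\prod_{c_i=\mathsf R}(1-z_i),\qquad\omega=\sum_{c_i=\mathsf W}z_i,$$
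so that $\pi-\omega\ge1-\zeta$. Define the *price* of a tick by
$$p=\begin{cases}-\log(1-\zeta_c)&\text{over Two},\\-\log(1-\omega/\pi)&\text{over Reg, if }c=\mathsf R,\\-\log(1-\omega/\pi)-\log\pi&\text{over Reg, if }c=\mathsf W.\end{cases}$$

**Lemma A.1.** *We have $C(Q)\le e^{mp}\prod_iz_i^{-n_i}$ and $\zeta_c\le p\le(1+2\zeta)\zeta_c$.*

*Proof.* Over Two, $C(Q)$ is a product of two multinomial coefficients, one for each operation. Apply (5) to each, with weight $1-\zeta_c$ for the clock and $z_i$ for worker $i$.

Over Reg, let $h=\sum_{c_i=\mathsf W}n_i$. The total number of writes is $h'=h$ if $c=\mathsf R$, and $h'=h+m$ if $c=\mathsf W$. A trace consists of an interleaving of the clock with the writing workers, together with an independent placement of each reading worker among the writes. Therefore
$$C(Q)=\frac{(m+h)!}{m!\prod_{c_i=\mathsf W}n_i!}\ \prod_{c_i=\mathsf R}\binom{h'+n_i}{n_i}.$$
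Apply (5) to the first factor with weights $1-\omega/\pi$ and $z_i/\pi$. Apply it to each binomial coefficient with weights $1-z_i$ and $z_i$. This gives
$$C(Q)\le(1-\omega/\pi)^{-m}\,\pi^{h-h'}\prod_iz_i^{-n_i}=e^{mp}\prod_iz_i^{-n_i}.$$

The inequality $p\ge\zeta_c$ follows from $-\log(1-u)\ge u$ and $\pi\le1$. For the upper bound, it suffices to show $p\le\zeta_c/(1-\zeta)$.

- Over Two, $p\le\zeta_c/(1-\zeta_c)$.
- Over Reg with $c=\mathsf R$, we have $\zeta_c=\omega$ and $p=\log\bigl(1+\omega/(\pi-\omega)\bigr)\le\omega/(1-\zeta)$.
- Over Reg with $c=\mathsf W$, we have $\zeta_c=\zeta$ and $p=-\log(\pi-\omega)\le-\log(1-\zeta)\le\zeta/(1-\zeta)$. ∎

From now on, $r$ ranges over worker runs, and $a_r$ is the length of $r$. Put $M_r=M_X$ for an $x$-run and $M_r=M_Y$ for a $y$-run. Given weights $0<z_r\le1/(2k)$, let $p_t$ be the price of tick $t$ under the weights of the runs active at $t$. Multiplying the bound of Lemma A.1 over all slices gives
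$$\log\operatorname{val}(\tau)\le U(\tau,z):=\sum_ra_r\log\frac1{z_r}+\sum_tp_t.\tag{6}$$

### A.2 The Bound Is Nearly Exact for Alignments

Put
$$\Phi=\sum_ra_r\log\frac{eM_r}{a_r}+kqH\log2 .$$

**Lemma A.2.** *Every alignment $\sigma$ has weights $z^\sigma$ such that*
$$\Phi\le U(\tau_\sigma,z^\sigma)\le\log V(\sigma)+2kT\log(n+1).$$
*The weights of $x$-runs lie in $[\frac1{2\mu},\frac5\mu]$, and those of $y$-runs lie in $[\frac1{2\Lambda\mu},\frac2{\Lambda\mu}]$.*

*Proof.* We choose the weights slice by slice, so that the applications of (5) in Lemma A.1 are matched.

*Over Two.* In a slice with $m$ ticks and $h$ worker events, a run executing $n_i>0$ events receives weight $n_i/(m+h)$. A stretched hinge receives the same weight from its two outer phases. In its middle phase it executes nothing and does not affect the price. In every slice, the multinomial coefficient for the operation other than $c$ equals $1$, as does its bound.

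*Over Reg.* There are three kinds of slices.

- In an $X$-phase, a run executing $n_i$ reads receives $n_i/(M_X+n_i)$. A stretched hinge thus receives $2/(\mu+2)$ from both outer phases.
- In a $Y$-phase where all workers write, with $h$ writes in total, a run executing $n_i$ writes receives $n_i/(M_Y+h)$.
- In the middle phase of a stretched hinge, the other workers execute $h=(k-1)K$ writes. Our choice of $\delta$ gives $\delta/(h+\delta)=2/(\mu+2)$, so the weight of the hinge is matched here too. Each writing run receives $\pi K/(M_Y+h)$, where $\pi=\mu/(\mu+2)$.

The stated ranges follow because an $X$-phase contains at most $(k+4)K$ worker events and a $Y$-phase at most $(k+2)K$. Since all applications are matched, the bound of Lemma A.1 exceeds the count of each slice by a factor of at most $(n+1)^k$. There are $2T$ nonempty slices, which proves the upper bound.

For the lower bound, let $S_r=2M_r$ if $r$ is a stretched hinge, and $S_r=M_r$ otherwise. Since $p\ge\zeta_c$, we have $\sum_tp_t\ge\sum_rS_rz_r^\sigma$. For every $z>0$,
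$$a_r\log(1/z)+S_rz\ge a_r\log(eS_r/a_r).$$
The right sides sum to $\Phi$. ∎

### A.3 Locked Timetables

We prove part 1. Let $\tau$ be locked to $\sigma$, and use the weights $z^\sigma$ for both $\tau$ and $\tau_\sigma$. By (6) and Lemma A.2, it suffices to show that no tick has a higher price in $\tau$ than in $\tau_\sigma$.

If the same runs are active at a tick in both timetables, the prices agree. Suppose instead that some worker has different active runs. Its run in $\tau_\sigma$ cannot be a stretched hinge in its middle phase. Such a hinge is active in $\tau$ during both neighboring phases, and hence throughout the middle one.

The current phase is therefore an own phase of the worker's run in $\tau_\sigma$. Since $\tau$ is locked, the worker's run in $\tau$ has the other operation. In a $Y$-phase, the worker's contribution to $\zeta_c$ falls from at least $1/(2\Lambda\mu)$ to $0$. In an $X$-phase, it falls from at least $1/(2\mu)$ to at most $2/(\Lambda\mu)$.

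This applies to every worker whose runs differ, so $\zeta_c$ falls by at least $1/(2\Lambda\mu)=500k^2/\mu^2$. By Lemma A.1, the price is at least $\zeta_c$ and exceeds it by at most $2\zeta^2\le50k^2/\mu^2$. Hence the price falls as well. ∎

### A.4 Unlocked Timetables

We prove part 2. By Lemma A.2, it suffices to show that a timetable $\tau$ with $\log\operatorname{val}(\tau)>\Phi-K/4$ is locked to some alignment.

**Choosing weights.** Put $\eta=T/\Lambda=1/(100kT)$ and $N=\sum_ra_r$. Then $N\le7kTK$, so $\eta N\le K/8$.

Let $m_r$ be the number of own phases of $r$ containing a tick at which $r$ is active. Let $f_rM_r$ be the total number of such ticks, so that $f_r\le m_r$. The run $r$ is active at no more than $(f_r+\eta)M_r$ ticks that conflict with it. Indeed, $x\not\sim Y$, and all $X$-phases together have $\eta M_Y$ ticks.

Choose $z_r=a_r/((f_r+\eta)M_r)$. In every slice, $\zeta\le5k/(\eta\mu)=\eta/2$. Lemma A.1 gives $\sum_tp_t\le(1+\eta)N$, so (6) yields
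$$\log\operatorname{val}(\tau)\le\sum_ra_r\log\frac{eM_r}{a_r}+\sum_ra_r\log(f_r+\eta)+\eta N.\tag{7}$$

**The contribution of one run.** Call $r$ *good* if $f_r>m_r-1/2$ and either $m_r=1$, or $m_r=2$ and $r$ is a hinge. We claim that
$$a_r\log(f_r+\eta)\le(m_r-1)H\log2+\eta a_r,\tag{8}$$
with slack at least $K/2$ if $r$ is not good.

If $m_r=0$, the left side is at most $-K\log100\le-H\log2-K$. If $m_r\ge1$, concavity gives
$$a_r\log(f_r+\eta)\le a_r\log m_r+\eta a_r-\frac{a_r(m_r-f_r)}{m_r}.$$
Since $a_r\le H$ and $\log m_r\le(m_r-1)\log2$, this proves (8). If $r$ is not good, the slack is at least:

- $(H-2K)\log2$, if $m_r\ge2$ and $r$ is not a hinge;
- $H\log(4/3)$, if $m_r\ge3$ and $r$ is a hinge;
- $a_r/(2m_r)$ in the remaining cases, where $f_r\le m_r-1/2$.

Each of these is at least $K/2$.

**The contribution of one worker.** Number the runs of a worker $1,\dots,2(T-q)$ and the phases $1,\dots,2T$. List the pairs $(r,j)$ such that $j$ is an own phase of $r$ and $r$ is active at a tick of $j$. In order of occurrence, both coordinates are nondecreasing. The sums $r+j$ are therefore distinct even numbers between $2$ and $4T-2q$. Hence $\sum_rm_r\le2T-q$ for this worker, that is,
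$$\sum_r(m_r-1)\le q.\tag{9}$$

**Conclusion.** If some run is not good, or (9) is strict for some worker, then (7)–(9) give
$$\log\operatorname{val}(\tau)\le\Phi+2\eta N-K/2\le\Phi-K/4.$$

Otherwise, every worker has exactly $q$ hinges with $m_r=2$, and $m_r=1$ for all its other runs. Let $\sigma$ stretch those hinges. Equality in (9) means that every even sum in the range occurs. Each worker's list thus starts at $(1,1)$, and each step increases $r+j$ by $2$. No run is skipped, so each step adds $(1,1)$ or $(0,2)$.

The listed pairs are therefore exactly those of $\tau_\sigma$. Finally, $f_r>m_r-1/2$ implies that $r$ is active at more than half of the ticks of each of its listed phases. So $\tau$ is locked to $\sigma$. ∎

## B Proof of Theorem 2.3: Complexity of Exact Counting

The trivial case was settled in Section 2.3. For membership in #P, observe that traces correspond bijectively to orientations of the conflicting pairs that are acyclic together with the thread orders. It remains to prove hardness for the three alphabets.

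### B.1 One Location

The writes of a thread divide it into *gaps*, including one before the first write and one after the last. Suppose gap $g$ contains $c_g$ reads. Given an interleaving of all the writes, let $h_g$ be the number of writes of other threads that fall in gap $g$. The reads of different gaps can be placed independently, so the trace count is
$$F(c)=\sum_{\text{interleavings of the writes}}\ \prod_g\binom{c_g+h_g}{h_g}.$$

For fixed writes, $F$ is a polynomial in $c$. Its total degree is at most the number of threads times the number of writes. An oracle for $C$ therefore lets us evaluate $F$ at any integer vector $c$ of polynomial magnitude, even one with negative entries. We query $F(c+t\mathbf 1)$ for sufficiently many consecutive $t\ge\max_g|c_g|$ and interpolate to $t=0$.

Negative entries impose hard constraints. For an integer $b\ge0$,
$$c_g=-1-b\quad\text{gives}\quad\binom{c_g+h_g}{h_g}=(-1)^{h_g}\binom b{h_g},$$
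which vanishes unless $h_g\le b$.

We reduce from counting perfect matchings in bipartite graphs, which is #P-hard [16]. Let the graph have $m\ge2$ edges, no isolated vertices, and vertices $0,\dots,\nu-1$ on each side. Put $G=9\nu^2$, and create the following *items* and *bins*.

- A left vertex $u$ has one *special* item of size $2G+3u+1$, and $\deg(u)-1$ other items of size $2G+3u$.
- A right vertex $v$ has one special item of size $3G+3\nu v$, and $\deg(v)-1$ other items of size $3G+3\nu v+1$.
- An edge $uv$ has a bin of capacity $b_{uv}=5G+3u+3\nu v+1$.

The total size of the items equals the total capacity of the bins.

An item of size $a$ becomes a thread with $a$ writes, with $c_g=-1$ in its inner gaps and $c_g=0$ in its two outer gaps. One further thread has $m-1$ writes. Its $m$ gaps represent the bins and have $c_g=-1-b_{uv}$.

A term of $F(c)$ is nonzero exactly when the writes of each item are consecutive and no bin is overfilled. All bins are then exactly full, and the term equals $(-1)^{\sum b_{uv}}$.

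Every capacity lies strictly between $5G$ and $6G$. One item, or two left items, have total size below $5G$. Two right items, or any three items, have total size at least $6G$. A full bin thus contains one left and one right item. Comparing sizes modulo $3$ shows that both are special or neither is. If they belong to $u'$ and $v'$ and fill the bin of $uv$, then $u'+\nu v'=u+\nu v$, so $(u',v')=(u,v)$.

The bins containing special items therefore form a perfect matching. Given the matching, we may distribute the other items of each vertex freely among its other edges, and order the two items in each bin freely. Hence $|F(c)|$ is the number of perfect matchings times $2^m\prod_v(\deg(v)-1)!$, where the product is over the vertices of both sides. ∎

### B.2 One Counter

Let $Q$ be a program over Reg with $w\ge1$ writes, and consider $Q_L$ from Section 4.1. In a trace of $Q_L$, group together consecutive added reads that have no increment between them. There are at most $w+1$ groups.

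Contracting each group identifies a trace having $j$ groups with two independent choices: a composition of $L$ into $j$ positive parts, and a trace of $Q_j$ whose groups are singletons. Thus, for $L\ge1$,
$$C(Q_L)=\sum_{j=1}^{w+1}N_j\binom{L-1}{j-1}$$
for numbers $N_j$ independent of $L$.

This is a polynomial in $L$ of degree at most $w$. By Proposition 4.1, its coefficient of $L^w$ is $C(Q)/w!$. Interpolation therefore reduces counting over Reg to counting over Ctr. ∎

### B.3 Two Locks

We reduce from counting the maximum cuts of a graph, which is #P-hard [13]. Given a graph on $k\ge2$ vertices, use the construction of Section 3 over Two, with $q=1$ and tests $(i,j,1)$ and $(i,j,-1)$ for each edge $ij$ with $i<j$. Alignments correspond bijectively to vectors $s\in\{0,1\}^k$, and the score is the cut size $\operatorname{cut}(s)$. Over Two, a trace is specified by its total order on the $\mathsf A$-events and its total order on the $\mathsf B$-events.

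Let $\mathcal S_\sigma$ be the set of traces obtained by following $\tau_\sigma$, except that each stretched hinge may divide its $4K$ events arbitrarily between its two $X$-phases. These are exactly the pairs of orders of the following form.

- The $\mathsf B$-order concatenates arbitrary interleavings, one for each $Y$-phase.
- The $\mathsf A$-order does the same for the $X$-phases, except at a stretched hinge. There, the interleavings of the other threads in the two phases are concatenated, and the hinge is interleaved with the result.

With $J=M_X+(k-1)K$, it follows that
$$|\mathcal S_\sigma|=\beta^kV(\sigma),\qquad\text{where }\ \beta=\binom{2J+4K}{4K}\Big/\binom{J+2K}{2K}^2\ge1.$$

Let $\mathcal N$ be the set of traces with an interleaving that follows some timetable locked to no alignment. The empty cut has score $0$, so (1) and Proposition 3.3 give $|\mathcal N|\le\Delta e^{-K/4}V_0$. We claim that every trace outside $\mathcal N$ lies in exactly one $\mathcal S_\sigma$.

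*At least one.* Take an interleaving following a timetable locked to $\sigma$. The ticks at which a run is active form an interval. Hence, at the $\lceil m/2\rceil$-th tick of each phase of length $m$, every worker has the same active run as in $\tau_\sigma$. Its earlier runs precede that tick, and its later runs follow it.

These ticks in the $X$-phases separate the $\mathsf B$-events assigned to different $Y$-phases. Likewise, these ticks in the $Y$-phases separate the $\mathsf A$-events assigned to different $X$-phases, except that a stretched hinge is unconstrained by the tick in its middle phase. Both orders thus have the required form.

*At most one.* Suppose a trace lies in $\mathcal S_\sigma$ and $\mathcal S_{\sigma'}$ with $\sigma\ne\sigma'$. Choose a worker whose shifts differ, and let $r$ be the $y$-run following its first hinge. The two alignments assign $r$ to different $Y$-phases $j<j'$. All events of $r$ then precede the ticks of $Y$-phases after $j$ and follow the ticks of $Y$-phases before $j'$. So no tick of a $Y$-phase lies between the first and last events of $r$.

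Take the canonical timetable of any interleaving of this trace. Add a cut just before the first event of $r$, and keep the preceding run active until that cut. In the new timetable, $r$ is active at no tick of a $Y$-phase. It is therefore locked to no alignment, and the trace lies in $\mathcal N$.

This proves the claim. Each trace in $\mathcal N$ lies in at most $2^k$ of the sets $\mathcal S_\sigma$, so
$$\Bigl|\frac{C(P)}{\beta^kV_0}-\sum_{s\in\{0,1\}^k}\lambda^{\operatorname{cut}(s)}\Bigr|\le2^k\Delta e^{-K/4}.$$
Choose a polynomially large $K$ for which the right side is below $1/4$ and $\lambda>2^{k+2}$, and put $Z=C(P)/(\beta^kV_0)$. Then $\mathrm{opt}$ is the largest integer $t$ with $Z\ge\lambda^t/2$, and the number of optimal vectors $s$ is the integer nearest to $Z/\lambda^{\mathrm{opt}}$. One evaluation of $C(P)$ therefore counts the maximum cuts. ∎
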